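\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Regret}{\mathit{Regret}}

\title{Pricing with Contextual Elasticity:\\ A Short Proof without a Surrogate Loss}
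\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Wang showed that their algorithm ``Pricing with Perturbation (PwP)'' has expected regret $O(\sqrt{dT\log T})$ when price sensitivity depends on adversarially chosen features. We give a short, self-contained proof for the same algorithm and tuning. One tangent line bounds the revenue lost at a price by the squared distance of its elasticity from $1$, and one scalar variance relates that distance to the seller's prediction error. A standard potential then sums the prediction errors. The proof needs neither the stability of the optimal price nor the convexity of the negative log-likelihood. As a by-product, it gives the same upper bound for the heteroscedastic linear valuation model that Xu and Wang left open.
\end{abstract}

\section{Introduction}

In contextual pricing, a seller meets a stream of different products and must learn how their features affect demand while selling them. We consider the version with binary feedback.

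\fbox{\parbox{0.96\textwidth}{Contextual pricing with binary feedback. In round $t=1,\ldots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item An adversary, who has seen all earlier rounds, presents a context $x_t\in\R^d$.
\item The seller posts a possibly random price $p_t$.
\item The seller learns whether a sale occurs, $D_t\in\{0,1\}$, and earns $p_tD_t$.
\end{enumerate}}}

\textbf{The model.} \citet{xw23} let the context determine both the level of demand and its sensitivity to price. Given the past, the context and the price,
\begin{equation}\label{eq:model}
D_t\sim\mathrm{Ber}\big(S(x_t^\top\eta^*\cdot p_t-x_t^\top\theta^*)\big),
\end{equation}
where $S$ is a known decreasing link and $\theta^*,\eta^*\in\R^d$ are unknown. Their algorithm PwP estimates the parameters by Online Newton Step (ONS) and adds a random shift $\pm\Delta$ to the greedy price. Their main theorem (Theorem 4.1 there) bounds its expected regret by $O(\sqrt{dT\log T})$.

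The original proof passes from lost revenue to price error, then to parameter error, then to excess negative log-likelihood. It ends by quoting the regret theorem of ONS for exp-concave losses. We show that a single intermediate quantity suffices: the error $\delta_t$ in the seller's prediction of the argument of $S$ at the posted price.

\subsection{Contributions}
\begin{enumerate}
\item We prove the regret bound of PwP from two short lemmas (Section~\ref{sec:upper}). The analysis of the Newton update is included, and no result on pricing or online learning is quoted.
\item The proof uses fewer hypotheses. It asks only that $S$ be log-concave, where the original asks for strict log-concavity of both $S$ and $1-S$. It also applies to valuations $x_t^\top\theta^*+x_t^\top\eta^*\cdot N_t$, whose negative log-likelihood is not convex (Appendix~\ref{app:valuation}).
\end{enumerate}
The lower bound of \citet{xw23} is a separate theorem, which we do not revisit.

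\subsection{Technical Novelty}

\textbf{Elasticity in place of price error.} A price is optimal exactly when demand has elasticity $1$ there. For log-concave demand, a price with elasticity $\lambda$ loses at most a fraction $(\lambda-1)^2/\lambda$ of the optimal revenue. The greedy price has \emph{estimated} elasticity $1$, so we only have to compare two values of an explicit function. The optimal price, which is defined implicitly, is never differentiated or compared with the greedy price.

\textbf{No surrogate loss.} At a given price, the elasticity is determined by the argument of $S$ and the slope of that argument in the price. The error in the first is $\delta_t$ itself. The squared error in the second is the conditional variance of $\delta_t$ divided by $\Delta^2$. It therefore suffices to bound $\sum_t\E\,\delta_t^2$, and this sum appears directly in the usual quadratic potential. We never convert to likelihood values and back, which removes the Hessian comparisons and the exp-concavity argument.

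\section{Related Works}

\paragraph{Contextual Pricing.} Feature-dependent price sensitivity was studied by \citet{bk21}. \citet{wtl21} obtain regret $\tilde O(d\sqrt T)$ for arbitrary contexts, and \citet{zjy24} obtain $\tilde O(\sqrt{dT})$ for i.i.d.\ contexts. \citet{wz20} analyze randomly perturbed greedy prices with i.i.d.\ contexts. That paper, the explore-then-commit analysis of \citet{zjy24}, and \citet{xw23} all combine a quadratic bound on lost revenue with Lipschitz continuity of the optimal price. We know of no other proof of the PwP guarantee, so Table~\ref{tab:compare} compares ours with the original.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.13\textwidth}p{0.51\textwidth}p{0.28\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{xw23}} & \textbf{This proof}\\
\midrule
Revenue & Formula for the optimal price (Lemma 3.3, quoted), its Lipschitz continuity (A.2), Taylor bound on revenue (4.2) & Tangent line to $\log S$, Lipschitz bound on the elasticity\\[3pt]
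Exploration & Hessian bounds and exp-concavity (A.3), expansion of the likelihood and a $2d\times 2d$ block-matrix inequality (4.3) & $\E\,\delta^2\ge\Var\delta$\\[3pt]
Estimation & Regret of ONS for exp-concave losses (4.4, quoted) & One telescoping sum, written out\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Numbers in the middle column refer to lemmas of the original paper. The quoted ONS theorem is itself proved by such a telescoping sum, together with a quadratic lower bound for exp-concave functions.}
\label{tab:compare}
\end{table}

Two general ideas that we use are well known. Price variance reveals the slope of demand \citep{dz14,kz14}, and this is also the motivation for PwP. Decision regret can be bounded round by round through squared prediction error, as in \citet{fr20}.

\paragraph{Recursive Estimation.} We claim no novelty for the method behind Lemma~\ref{lem:prediction}. Its potential comes from the theory of recursive least squares \citep{lw82}, and its projection and determinant steps are those of \citet{hak07}. The closest argument is Lemma 5 of \citet{zzg21}, who treat binary observations through the monotonicity of the link and get an almost sure asymptotic bound for a different recursion. \citet{zyjz15} give a related analysis for the logistic link. We carry out the argument in expectation for the update used by PwP.

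\paragraph{Elasticity and Log-Concavity.} Unit elasticity at the revenue-maximizing price is textbook economics. Comparing a log-concave survival or demand curve with an exponential one is also a standard device \citep{bp65,kv22}. Our contribution is to base the regret analysis on these two facts.

\section{Problem Setup}

\subsection{Notations}

Write $F=1-S$, $f=-S'$ and $h=f/S$. We stack parameters as $v=[\theta;\eta]\in\R^{2d}$, with true value $v^*$ and round-$t$ estimate $v_t=[\theta_t;\eta_t]$. Put
\begin{gather*}
u_t=x_t^\top\theta_t,\qquad \beta_t=x_t^\top\eta_t,\qquad w_t=\beta_tp_t-u_t,
\end{gather*}
and define $u_t^*,\beta_t^*,w_t^*$ in the same way from $v^*$. The \emph{prediction error} is
\[
\delta_t=w_t-w_t^*.
\]
The operators $\E_t$ and $\Var_t$ condition on the past and on $x_t$, but not on $p_t$. For positive definite $A$, let $\|z\|_A^2=z^\top Az$.

\subsection{Definitions}

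\begin{definition}[revenue and regret]
Let $r(u,\beta,p)=pS(\beta p-u)$ and $J(u,\beta)=\argmax_p r(u,\beta,p)$. Set
\[
\Reg_t=\max_p r(u_t^*,\beta_t^*,p)-r(u_t^*,\beta_t^*,p_t),\qquad \Regret=\sum_{t=1}^T\Reg_t .
\]
\end{definition}

\begin{definition}[elasticity]
Let $\cE(\beta,p,w)=\beta p\,h(w)$. At $w=\beta p-u$, this is the absolute price elasticity of the demand curve $p\mapsto S(\beta p-u)$.
\end{definition}

\begin{definition}[score]
The derivative in $w$ of the negative log-likelihood $-y\log S(w)-(1-y)\log F(w)$ is
\[
\psi(y,w)=\frac{f(w)}{S(w)F(w)}\,\big(y-S(w)\big).
\]
\end{definition}

\subsection{Assumptions}

\begin{assumption}[boundedness]\label{as:bounded}
The contexts and the closed convex sets $\cH_\theta\ni\theta^*$ and $\cH_\eta\ni\eta^*$ lie in the Euclidean unit ball. For a constant $C_\beta\in(0,1)$, every context $x$ satisfies $x^\top\theta\ge0$ and $x^\top\eta\ge C_\beta$ for all $[\theta;\eta]\in\cH:=\cH_\theta\times\cH_\eta$.
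\end{assumption}

\begin{assumption}[log-concavity]\label{as:link}
The link $S:\R\to(0,1)$ is $C^2$, with $S'<0$ and $\log S$ concave. Thus $h$ is positive, nondecreasing and $C^1$.
\end{assumption}

Both hold in the setting of \citet{xw23}.\footnote{That paper leaves closedness and convexity of $\cH$ implicit; its projection step and the ONS theorem it quotes require them. Its condition $S'>0$ is a sign misprint, since $S$ is a survival function.} That paper also assumes bounded prices, which PwP ensures automatically. Indeed,
\[
\partial_p r(u,\beta,p)=S(\beta p-u)\,\big(1-\beta p\,h(\beta p-u)\big).
\]
On $p\ge0$, the product $\beta p\,h(\beta p-u)$ increases strictly from $0$ to $\infty$. Hence $J(u,\beta)$ is the unique $p>0$ with
\begin{equation}\label{eq:unit}
\cE(\beta,p,\beta p-u)=1.
\end{equation}
The same product is increasing in $\beta$ and nonincreasing in $u$, so $J(0,1)\le J(u,\beta)\le J(1,C_\beta)$ on $[0,1]\times[C_\beta,1]$. Put
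\[
c_1=\tfrac12J(0,1),\qquad c_2=2J(1,C_\beta),\qquad W=[-1,c_2],\qquad \bar\Delta=\tfrac1{10}\min\{J(0,1),1\}.
\]
Every price $p$ within $\bar\Delta$ of a greedy price lies in $[c_1,c_2]$, and then $\beta p-u\in W$ for all $u,\beta$ in the above range.

\section{Main Results}

\subsection{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:pwp} restates PwP. The vector $g_t$ is the gradient at $v_t$ of the round-$t$ negative log-likelihood.\footnote{The Newton step starts from the projected iterate $v_t$. The original pseudocode prints hats on this point, but $v_t$ is the stated input of that routine and the point used in the ONS theorem quoted for it.}

\begin{algorithm}[ht]
\caption{Pricing with Perturbation \citep{xw23}}\label{alg:pwp}
\begin{algorithmic}[1]
\STATE Fix $\Delta,\gamma,\epsilon>0$. Start from any $v_1\in\cH$ and $A_0=\epsilon I_{2d}$.
\FOR{$t=1,\ldots,T$}
\STATE Given $x_t$, let $\hat p_t=J(u_t,\beta_t)$.
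\STATE Draw a fresh uniform $\Delta_t\in\{-\Delta,\Delta\}$, post $p_t=\hat p_t+\Delta_t$, and observe $D_t$.
\STATE Set $g_t=\psi(D_t,w_t)\,[-x_t;\,p_tx_t]$ and $A_t=A_{t-1}+g_tg_t^\top$.
\STATE Let $v_{t+1}$ be the $\|\cdot\|_{A_t}$-projection of $v_t-\gamma^{-1}A_t^{-1}g_t$ onto $\cH$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Tuning.} We use two constants of the link:
\begin{equation}\label{eq:constants}
C_G=\max_{y\in\{0,1\},\,w\in W}|\psi(y,w)|,\qquad
\mu=\inf_{w\ne w'\in W}\frac{\psi(S(w'),w)}{w-w'}.
\end{equation}
The mean value theorem and $SF\le\frac14$ give $\mu\ge4\min_Wf^2>0$. Let $G>0$ bound every $\|g_t\|_2$, and let $R>0$ bound the diameter of $\cH$. We take $G\le C_G\sqrt{1+c_2^2}$ and $R\le2\sqrt2$, as we may. We allow any tuning with
\begin{equation}\label{eq:tuning}
0<\gamma\le\min\Big\{\frac{\mu}{C_G^2},\frac1{GR}\Big\},\qquad \epsilon=\frac1{\gamma^2R^2}.
\end{equation}

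This covers the tuning of \citet{xw23}. They use the same $\epsilon$ and $\gamma=\frac12\min\{C_l/C_G^2,\,1/(4GR)\}$, where $C_l=\min_{y\in\{0,1\},w\in W}\partial_w\psi(y,w)$ is positive under their stronger assumption. Since $\psi$ is affine in $y$, the function $\psi(S(w'),\cdot)$ has derivative at least $C_l$ on $W$. It vanishes at $w'$, so $\mu\ge C_l$ and \eqref{eq:tuning} holds. For their choice, as for the largest $\gamma$ in \eqref{eq:tuning}, $1/\gamma$ is bounded in terms of $S$ and $C_\beta$ alone.

\subsection{Regret Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:link} hold, and let $d\ge1$ and $T\ge2$. Run PwP with tuning \eqref{eq:tuning} and $\Delta=\min\{(d\log T/T)^{1/4},\bar\Delta\}$. For every adaptive choice of contexts,
\[
\E[\Regret]\le C\Big(1+\frac1\gamma\Big)\sqrt{dT\log T},
\]
where $C$ depends only on $S$ and $C_\beta$. In particular, with the tuning of \citet{xw23}, the expected regret is $O(\sqrt{dT\log T})$.
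\end{theorem}

\begin{proof}
If $(d\log T/T)^{1/4}>\bar\Delta$, then $\Regret\le c_2T\le c_2\bar\Delta^{-2}\sqrt{dT\log T}$. Otherwise $\Delta^2=\sqrt{d\log T/T}$, and Lemmas~\ref{lem:regret} and~\ref{lem:prediction} below give
\[
\E[\Regret]\le K\Big(T\Delta^2+\frac1{\Delta^2}\sum_{t=1}^T\E\,\delta_t^2\Big)
\le K\Big(1+\frac6{\mu\gamma}\Big)\sqrt{dT\log T}.\qedhere
\]
\end{proof}

The first lemma concerns one round and holds for any estimate $v_t\in\cH$.

\begin{lemma}[regret from prediction error]\label{lem:regret}
For a constant $K$ depending only on $S$ and $C_\beta$,
\[
\E_t\,\Reg_t\le K\big(\Delta^2+\Delta^{-2}\,\E_t\,\delta_t^2\big).
\]
\end{lemma}

\begin{proof}
Write $r(p)=r(u_t^*,\beta_t^*,p)$, and let $\rho p_t$ be its maximizer. Let $\lambda=\cE(\beta_t^*,p_t,w_t^*)$ be the true elasticity at the posted price. The concave function $\log S$ lies below its tangent at $w_t^*$, which has slope $-h(w_t^*)$. Therefore
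\[
\log\frac{r(\rho p_t)}{r(p_t)}\;\le\;\log\rho-\lambda(\rho-1)\;\le\;\log\frac1\lambda-1+\lambda\;\le\;\frac{(\lambda-1)^2}{\lambda}.
\]
The second step maximizes over $\rho>0$, and the third uses $\log z\le z-1$. Since $a-b\le a\log(a/b)$ for $a,b>0$, and $r(\rho p_t)\le c_2$, we get
\begin{equation}\label{eq:gap}
\Reg_t\le c_2(\lambda-1)^2/\lambda .
\end{equation}

The function $\cE$ is positive and $C^1$ on the box $[C_\beta,1]\times[c_1,c_2]\times W$. Let $m>0$ be its minimum and $L$ its Lipschitz constant there. By \eqref{eq:unit}, it equals $1$ at the point $(\beta_t,\hat p_t,w_t-\beta_t\Delta_t)$ of the box. Hence
\begin{equation}\label{eq:lipschitz}
\begin{aligned}
(\lambda-1)^2&\le L^2\big[(\beta_t-\beta_t^*)^2+\Delta^2+(\delta_t-\beta_t\Delta_t)^2\big]\\
&\le L^2\big[(\beta_t-\beta_t^*)^2+3\Delta^2+2\delta_t^2\big].
\end{aligned}
\end{equation}
Finally, $\delta_t=(\beta_t-\beta_t^*)p_t-(u_t-u_t^*)$, and under $\E_t$ only $p_t$ is random in this expression. So
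\begin{equation}\label{eq:variance}
(\beta_t-\beta_t^*)^2\Delta^2=\Var_t\delta_t\le\E_t\,\delta_t^2 .
\end{equation}
As $\Delta\le1$, the bounds \eqref{eq:gap}--\eqref{eq:variance} prove the lemma with $K=3c_2L^2/m$.
\end{proof}

The second lemma concerns the estimates and makes no use of the perturbation.

\begin{lemma}[total prediction error]\label{lem:prediction}
$\displaystyle\sum_{t=1}^T\E\,\delta_t^2\le\frac{6d\log T}{\mu\gamma}$.
\end{lemma}

\begin{proof}
Let $V_t=\|v_t-v^*\|_{A_{t-1}}^2$ and $\psi_t=\psi(D_t,w_t)$, so that $g_t^\top(v_t-v^*)=\psi_t\delta_t$. Projection onto the convex set $\cH$ does not increase the distance to $v^*\in\cH$. Thus
\begin{equation}\label{eq:potential}
\begin{aligned}
V_{t+1}&\le\|v_t-v^*-\gamma^{-1}A_t^{-1}g_t\|_{A_t}^2\\
&=V_t+\psi_t^2\delta_t^2-\frac2\gamma\psi_t\delta_t+\frac1{\gamma^2}g_t^\top A_t^{-1}g_t .
\end{aligned}
\end{equation}
Condition on the past, $x_t$ and $p_t$. Then $\delta_t$ is fixed, and $\psi_t$ has mean $\psi(S(w_t^*),w_t)$ because $\psi$ is affine in $y$. By \eqref{eq:constants} and \eqref{eq:tuning}, the conditional mean of $\psi_t^2\delta_t^2-\frac2\gamma\psi_t\delta_t$ is at most $(C_G^2-2\mu/\gamma)\delta_t^2\le-(\mu/\gamma)\delta_t^2$.

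For the last term of \eqref{eq:potential}, the rank-one identity $\det A_{t-1}=(1-g_t^\top A_t^{-1}g_t)\det A_t$ gives $g_t^\top A_t^{-1}g_t\le\log(\det A_t/\det A_{t-1})$. Each eigenvalue of $A_T$ is at most $\epsilon+TG^2$, and $G^2\le\epsilon$ by \eqref{eq:tuning}. So these logarithms sum to at most $2d\log(1+T)$.

Now take expectations in \eqref{eq:potential} and sum over $t$. Using $V_{T+1}\ge0$, $V_1\le\epsilon R^2=\gamma^{-2}$ and $T\ge2$, we obtain
\[
\frac\mu\gamma\sum_{t=1}^T\E\,\delta_t^2\le\frac{1+2d\log(1+T)}{\gamma^2}\le\frac{6d\log T}{\gamma^2}.\qedhere
\]
\end{proof}

\section{Discussion}

\textbf{Convexity of the loss is not needed.} Lemma~\ref{lem:prediction} relies on $\mu>0$, which follows from $f>0$ alone. Theorem~\ref{thm:main} therefore covers links to which the exp-concave ONS theorem does not apply. For example, $S(w)=\exp(-e^w-e^{7w}/7)$ has $h(w)=e^w+e^{7w}$ and satisfies Assumption~\ref{as:link}. The logarithmic derivative of $f/F$ is $h'/h-h/F$, which at $w=0$ equals $4-2/(1-e^{-8/7})>0$. So the no-purchase loss $-\log F$ is strictly concave near $0$, an interior point of $W$.

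\textbf{Linear valuations.} Appendix C of \citet{xw23} asks for the minimax regret when the valuation is $x_t^\top\theta^*+x_t^\top\eta^*\cdot N_t$, and names non-convexity as the obstacle. Our Appendix~\ref{app:valuation} proves an $O(\sqrt{dT\log T})$ upper bound for this model. Its dependence on $T$ is within $\sqrt{\log T}$ of the $\Omega(\sqrt T)$ lower bound recorded in their Appendix B.2. We do not prove that its dependence on $d$ is optimal.

\section{Conclusion}

The regret bound of PwP follows from two facts about its prediction error. Each round costs $O(\Delta^2+\E\,\delta_t^2/\Delta^2)$ in expectation, because the prediction error and its variance control the elasticity of the posted price. The expected squared errors sum to $O(d\log T)$, because the mean score has the sign of the error and is at least proportional to it. Balancing the two terms gives $O(\sqrt{dT\log T})$.

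\appendix
\section{Extension to the Linear Valuation Model}\label{app:valuation}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Keep Assumptions~\ref{as:bounded} and~\ref{as:link}, and replace \eqref{eq:model} by the rule that a sale occurs when $p_t\le x_t^\top\theta^*+x_t^\top\eta^*\cdot N_t$. Here $N_t$ is fresh noise with survival function $S$. The sale probability is again $S(w_t^*)$ once we redefine
\[
\beta_t=\frac1{x_t^\top\eta_t}\in\Big[1,\frac1{C_\beta}\Big],\qquad
u_t=\frac{x_t^\top\theta_t}{x_t^\top\eta_t}\in\Big[0,\frac1{C_\beta}\Big],\qquad
w_t=\beta_tp_t-u_t,
\]
and likewise for the starred quantities. To match these ranges, take
\[
c_1=\tfrac12J(0,C_\beta^{-1}),\quad c_2=2J(C_\beta^{-1},1),\quad W=[-C_\beta^{-1},c_2C_\beta^{-1}],\quad \bar\Delta=\tfrac1{10}\min\{2c_1,1\},
\]
and define $C_G$ and $\mu$ by \eqref{eq:constants}. Run Algorithm~\ref{alg:pwp} with the gradient of this model's negative log-likelihood,
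\[
g_t=-\psi(D_t,w_t)\,\beta_t\,[x_t;\,w_tx_t].
\]
Its norm is at most $G=C_GC_\beta^{-1}\max_{w\in W}\sqrt{1+w^2}$. Take $R=2\sqrt2$.

\begin{theorem}
Let $T\ge2$, $\gamma=\min\{C_\beta\mu/C_G^2,\,1/(GR)\}$, $\epsilon=(\gamma R)^{-2}$ and $\Delta=\min\{(d\log T/T)^{1/4},\bar\Delta\}$. For every adaptive choice of contexts, this algorithm has expected regret $O(\sqrt{dT\log T})$, with a constant depending only on $S$ and $C_\beta$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:regret} does not use how $(u_t,\beta_t)$ depends on $v_t$. Apply it on the box $[1,C_\beta^{-1}]\times[c_1,c_2]\times W$, using $\beta_t\le C_\beta^{-1}$ in \eqref{eq:lipschitz}. This gives the lemma with $K=3c_2L^2/(mC_\beta^2)$.

For Lemma~\ref{lem:prediction}, note that $x_t^\top\theta_t+w_t\,x_t^\top\eta_t=p_t=x_t^\top\theta^*+w_t^*\,x_t^\top\eta^*$. It follows that
\[
g_t^\top(v_t-v^*)=\kappa_t\psi_t\delta_t,\qquad\text{where }\kappa_t=\frac{x_t^\top\eta^*}{x_t^\top\eta_t}\in[C_\beta,C_\beta^{-1}].
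\]
So \eqref{eq:potential} holds with $\kappa_t\delta_t$ in place of $\delta_t$. Given the past, $x_t$ and $p_t$, its two middle terms have total mean at most
\[
\kappa_t\Big(\kappa_tC_G^2-\frac{2\mu}\gamma\Big)\delta_t^2\le-\frac{C_\beta\mu}{\gamma}\,\delta_t^2 .
\]
The same summation yields $\sum_t\E\,\delta_t^2\le6d\log T/(C_\beta\mu\gamma)$. The two bounds combine as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
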